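\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Lossless Packet Management: The Exact Tradeoff Between Age of Information and Delay Tails in Discrete Time Ber/G/1 Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine what freshness costs when every updating packet must also be delivered in time. The system is a discrete time Ber/G/1 queue whose service time satisfies Cram\'er's condition. We allow all causal policies that do not know service times in advance and do not preempt; for geometric service, preemption is allowed too. Freshness is measured by the decay exponent of the age of information (AoI) violation probability. Delay is measured by the asymptotic ratio of the system time tail to that of first-come-first-served (FCFS). We find the whole tradeoff between the two, and it is a staircase. The least ratio compatible with a feasible exponent $\alpha$ is $M^N$, where $M$ is an explicit constant and $N$ is the first index at which an explicit sequence reaches $\alpha$. In particular, the best exponent that these policies can reach by discarding packets is also reached without discarding any, at the cost of a constant factor in the delay tail. For the stable Ber/Geo/1 queue with arrival probability $p$, one lossless policy is within a factor $1+\varepsilon$ of the minimum AoI violation probability at every threshold, while its system time tail is asymptotically at most $(1-p)^{-1/p}$ times that of FCFS. This last factor is sharp in heavy traffic and tends to $e$ as $p\to0$.
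\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} monitoring applications use one stream of packets for two purposes. A controller needs the most recent sample, while a recorder or a fault detector needs every sample before a deadline. The first requirement is measured by the age of information (AoI) at the receiver \cite{kaul,survey}. The second is measured by the system time, or delay, of each packet.

The two requirements favor opposite service orders. Under first-come-first-served (FCFS), the AoI grows without bound as the load approaches one \cite{kaul}. Last-come-first-served (LCFS) removes this effect \cite{kaul2}, and its preemptive version is age-optimal for exponential service \cite{bedewy}. Packet management, proposed in \cite{costa}, goes further and discards stale packets. Small buffers were studied in \cite{kesidis}, and preemption rules have recently been optimized in \cite{akar,li}. All of these remedies gain freshness by postponing or dropping old packets.

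Guarantees of either kind concern distributions, not only means. A general formula for the AoI distribution was given in \cite{inoue}. In discrete time, Zhang \cite{zhang} followed the vector formed by the AoI and the ages of the stored packets. He obtained their distributions as marginals of one stationary law, and compared packet management schemes by the exponent of the AoI violation probability. The infinite buffer FCFS queue was treated in \cite{zhangxu}. Since the AoI and the packet ages are coordinates of the same vector, it is natural to ask which pairs of tails a policy can produce.

For delay alone, the answer is known. In a light-tailed queue, FCFS has the best decay rate \cite{stolyar}, whereas LCFS has only the decay rate of a busy period \cite{boxma}. Among non-preemptive policies that ignore service times, FCFS is also minimal in the convex order \cite{shanthikumar}. Its tail constant can be improved when service times are known \cite{nudge,boost}.

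The closest work on both metrics is that of Talak and Modiano \cite{talak}. They let the designer choose the service distribution as well as the scheduler, and proved that the mean or the variance of the delay diverges as the average AoI approaches its minimum. They did not determine the tradeoff curve itself. Delay and peak AoI violation probabilities of given disciplines were computed in \cite{devassy}, and many disciplines were compared by simulation in \cite{liu}. To our knowledge, no earlier work finds the optimal tradeoff between the two tails over scheduling policies.

In this paper, we find this tradeoff for the Ber/G/1 queue under Cram\'er's condition. Policies are causal, do not know service times, and do not preempt unless the service time is geometric. Let $\theta$ be the FCFS delay exponent. We define constants $M>1$ and $\sigma\in(0,1]$ from the service distribution, and put
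\[
\alpha_N=\theta\sum\nolimits_{j=0}^{N}\sigma^{j/(N+1)}\qquad(N\ge0).
\]
Theorem \ref{thm:main} shows that a feasible AoI exponent in $(\alpha_{N-1},\alpha_N]$ costs exactly a factor $M^N$ in the asymptotic delay tail. Hence the optimal AoI exponent and the optimal delay exponent can be had together, with no packet lost. On the other hand, any AoI exponent above $\theta$ costs at least the factor $M$. For geometric service, Theorem \ref{thm:geo} strengthens the freshness guarantee to the entire AoI distribution.

The integer $N$ is the number of fresher packets that must overtake a packet with a very long delay. Several tools are borrowed. The most likely way in which such a delay arises is classical \cite{anantharam,asmussen}. Charging an exponential moment for each overtaking service is familiar from the analysis of Nudge \cite{nudge}. Our policy uses a statistic of CUSUM type \cite{page}. The new parts are the count of the overtakings that freshness forces on every causal policy, and a policy that makes no more than this number.

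Section II describes the model. Section III states the tradeoff and the lemmas on which it rests. Section IV proves the lower bound, and Section V gives the matching policy and treats the Ber/Geo/1 queue. Numerical values are given in Section VI, and Section VII concludes.

\section{System Model and Problem Formulation}

Slots are numbered $1,2,\dots$. At the beginning of each slot, the source independently generates a packet with probability $p\in(0,1)$. The packet may enter service in the same slot. Service times are i.i.d.\ copies of a positive integer random variable $B$, independent of the arrivals. A service that starts in slot $v$ ends with a delivery at the end of slot $v+B-1$. The system starts empty and its buffer is unlimited.

Let $g(t)$ be the generation slot of the freshest packet delivered by the end of slot $t$, with $g(t)=0$ if there is none. The AoI is $\Delta(t)=t-g(t)+1$. For $t\ge k$, the event $\Delta(t)>k$ means that no packet generated in the last $k$ slots has been delivered. The system time $T_u$ of a packet generated in slot $u$ counts the slots from $u$ to its delivery, both included. It is infinite if the packet is never delivered.

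A \emph{policy} acts on the observed past and an independent random seed. It may reorder packets, idle and discard, so finite buffers are special cases. It learns a service time only by performing the service. It may not interrupt a service, with one exception. If $B$ is geometric with parameter $\gamma$, then every service slot succeeds independently with probability $\gamma$, and the policy may switch packets in any slot.

\begin{Assumption}\label{as}
Let $\varphi(s)=\E[e^{sB}]$ and $\eta=\sup\{s:\varphi(s)<\infty\}$. There is a $\theta\in(0,\eta)$ such that
\begin{equation}\label{eq:theta}
1-p+p\varphi(\theta)=e^{\theta}.
\end{equation}
\end{Assumption}

This is Cram\'er's condition, and it is in force throughout. It implies stability, $p\E[B]<1$. It holds for every stable system in which $B$ is not identically $1$ and is either bounded or geometric. Let $T^F$ denote the steady state system time under FCFS.

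\begin{Definition}
The AoI and system time violation probabilities of a policy $\pi$ are
\[
P_\Delta(k)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\Pr\{\Delta(t)>k\},\qquad
P_T(k)=\limsup_{n\to\infty}\frac1n\sum_{u=1}^n\Pr\{T_u>k\mid\text{arrival in slot }u\}.
\]
Its \emph{AoI exponent} and its \emph{delay ratio} are
\[
E_\pi=\liminf_{k\to\infty}-\frac1k\log P_\Delta(k),\qquad
K_\pi=\limsup_{k\to\infty}\frac{P_T(k)}{\Pr\{T^F>k\}}.
\]
\end{Definition}

A policy that discards a positive fraction of the packets has $K_\pi=\infty$. So does a policy whose delay exponent is worse than that of FCFS. Our problem is to minimize $K_\pi$ subject to $E_\pi\ge\alpha$.

We use the constants
\begin{equation}\label{eq:const}
M=\varphi(\theta),\quad L=\log M,\quad m=\frac{\varphi'(\theta)}{\varphi(\theta)},\quad
\sigma=\frac{L}{\theta m},\quad \lambda=\log\frac1{1-p},\quad \alpha^*=\min\{\lambda,\eta\}.
\end{equation}
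Convexity of $\log\varphi$ gives $0<\sigma\le1$, with equality only for constant service. The proofs also use
\[
\tilde p=pMe^{-\theta}=1-(1-p)e^{-\theta},\qquad \tau=\frac1{\tilde pm-1},\qquad I(s)=\theta\left[\sigma+(1-\sigma)s\right].
\]
Here $\tilde pm$ is the slope at $\theta$ of the strictly convex function $\log(1-p+p\varphi(s))$, so $\tilde pm>1$ by \eqref{eq:theta}. The two relative entropies between the Bernoulli laws with parameters $p$ and $\tilde p$ are $\theta-pL$ and $\tilde pL-\theta$. Therefore
\begin{equation}\label{eq:drift}
pL<\theta<\tilde pL .
\end{equation}

\section{Tradeoff Between AoI and System Time: Ber/G/1 Queue}

\subsection{The optimal tradeoff: general formula}

For $N\ge0$ and $\alpha>0$, define
\begin{equation}\label{eq:alphaN}
\alpha_N=\theta\sum\nolimits_{j=0}^{N}\sigma^{j/(N+1)},\qquad N(\alpha)=\min\{N\ge0:\alpha_N\ge\alpha\}.
\end{equation}
If $\sigma=1$, then $\alpha_N=(N+1)\theta$. Otherwise, $\alpha_N=\theta(1-\sigma)/(1-\sigma^{1/(N+1)})$. In both cases the sequence is strictly increasing, $\alpha_0=\theta$, and
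\begin{equation}\label{eq:sandwich}
(N+1)\theta\sigma\le\alpha_N\le(N+1)\theta .
\end{equation}

\begin{Theorem}\label{thm:main}
Under Assumption \ref{as}, every policy of Section II has $E_\pi\le\alpha^*$. For $0<\alpha\le\alpha^*$,
\[
\min\{K_\pi:E_\pi\ge\alpha\}=M^{N(\alpha)} .
\]
The minimum is attained by a work-conserving, non-preemptive policy that delivers every packet.
\end{Theorem}

The proof is completed in Section V-B.

\subsection{How a long system time arises}

Let $a(w)$ be the number of arrivals in the first $w$ slots. For i.i.d.\ service times $B_1,B_2,\dots$, write
\[
S_n=B_1+\dots+B_n,\qquad r(w)=\max\{n:S_n\le w\}.
\]
Thus $r(w)$ counts the deliveries of a server that works for $w$ slots without pause. Put $V=\max_{\ell\ge0}(S_{a(\ell)}-\ell)$. By Lindley's recursion, the unfinished work $V(w)$ of FCFS at the end of slot $w$ is distributed as the same maximum over $\ell\le w$. Also $T^F$ is distributed as $V+B$ with independent terms. The first lemma is standard, and Appendix A includes its proof.

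\begin{Lemma}\label{lem:fcfs}
We have $\Pr\{V\ge y\}\le e^{-\theta y}$ for all $y$. There is a constant $C_F>0$ such that, for every fixed $N\ge0$,
\[
\Pr\{T^F+S_N'>k\}\sim C_FM^Ne^{-\theta k}\qquad(k\to\infty),
\]
where $S_N'$ is an independent sum of $N$ service times.
\end{Lemma}

Next consider a packet that arrives in the $\ell$th slot of a busy period and is still present $k$ slots later. Let $\bar a(w)=\tilde p\min\{w,\ell\}+p(w-\ell)^+$. Call the path \emph{typical} for $(\ell,k)$ if
\begin{equation}\label{eq:typ}
|\ell-\tau k|\le k^{4/5},\qquad |a(w)-\bar a(w)|\le k^{4/5},\qquad |r(w)-w/m|\le k^{4/5}\qquad(0\le w\le \ell+k).
\end{equation}
On a typical path, any stretch of $[1,\ell+k]$ without an arrival, or without a delivery, has length $O(k^{4/5})$.

\begin{Lemma}\label{lem:path}
For all large $k$ and all integers $0\le j\le2\sqrt k$,
\[
\sum\nolimits_{\ell\ge0}\Pr\{r(\ell+k)<a(\ell)+j,\ \text{the path is not typical for }(\ell,k)\}\le e^{-\theta k-\sqrt k}.
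\]
\end{Lemma}

The proof is in Appendix B. When a work-conserving queue is empty at the end of a given slot, the later arrivals and service times form a fresh copy of these sequences. By a union bound over $\ell$, the lemma therefore applies to the busy period that contains any given slot.

\begin{Lemma}\label{lem:part}
For each $N\ge0$ there are points $0=s_0<\dots<s_{N+1}=1$ with $\alpha_N(s_i-s_{i-1})=I(s_i)$ for $1\le i\le N+1$. There are no points $0=t_0<\dots<t_{N+1}\le1$ with $\alpha_N(t_i-t_{i-1})>I(t_i)$ for all these $i$.
\end{Lemma}

\begin{proof}
If $\sigma=1$, take $s_i=i/(N+1)$. Otherwise put $z=\sigma^{1/(N+1)}$ and define $s_i$ by $I(s_i)=\theta z^{N+1-i}$. Then
\[
\theta(1-\sigma)(s_i-s_{i-1})=I(s_i)-I(s_{i-1})=(1-z)I(s_i),
\]
which is the required equation. The function $\alpha_Nt-I(t)$ is strictly increasing, because $\alpha_N\ge\theta>\theta(1-\sigma)$. By induction, the strict inequalities would give $t_i>s_i$ for every $i\ge1$, and hence $t_{N+1}>1$.
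\end{proof}

\begin{Remark}
The following picture explains the formula, although the proofs do not rely on it. When the delayed packet has waited $sk$ slots, the history so far has probability about $e^{-I(s)k}$. A policy with AoI exponent $\alpha$ can then afford an AoI of only $I(s)k/\alpha$. Each time this limit is reached, a fresher packet must overtake. Lemma \ref{lem:part} counts these times, and by Lemma \ref{lem:fcfs} each one multiplies the delay tail by $M$.
\end{Remark}

\section{Lower Bounds: Arbitrary Packet Management}

\subsection{Lower bound for the AoI distribution}

Fix a policy and a slot, and renumber that slot as $0$. Call the packets generated after it \emph{new}, and let $A_1<A_2<\dots$ be their generation slots. Let $B_i$ be the number of slots spent serving new packets after the $(i-1)$th new delivery, up to and including the $i$th.

Service times are hidden from the policy. We may therefore construct the system so that $B_1,B_2,\dots$ are i.i.d.\ copies of $B$, independent of the arrivals, the seed and the service of the older packets. Entries that the policy never reaches are left unused. For geometric service the construction remains valid under preemption, since the service slots are independent trials.

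Let $D_i^\pi$ be the slot of the $i$th new delivery, with $D_0^\pi=0$. Work on $B_i$ cannot begin until $i$ new packets have arrived, so
\begin{equation}\label{eq:rec}
D_i^\pi\ge\max\{D_{i-1}^\pi,A_i-1\}+B_i .
\end{equation}

\begin{Lemma}\label{lem:ideal}
Let $X$ be geometric on $\{1,2,\dots\}$ with parameter $p$, independent of $B$. Every policy satisfies
\[
P_\Delta(k)\ge P_*(k):=\Pr\{X+B-1>k\}.
\]
Consequently, $E_\pi\le\alpha^*$.
\end{Lemma}

\begin{proof}
Take slot $t-k$ as slot $0$. By \eqref{eq:rec}, no new packet is delivered before slot $A_1+B_1-1$, which gives the bound. Moreover $P_*(k)\ge\max\{e^{-\lambda k},\Pr\{B>k\}\}$, and $\liminf_k-\frac1k\log\Pr\{B>k\}=\eta$ by the Cauchy--Hadamard formula.
\end{proof}

\subsection{Lower bound for the system time tail}

\begin{Theorem}\label{thm:conv}
Every policy has $K_\pi\ge1$. If $N\ge1$ and $E_\pi>\alpha_{N-1}$, then $K_\pi\ge M^N$.
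\end{Theorem}

\begin{proof}
We treat the first statement as the case $N=0$, and assume $K_\pi<\infty$. Let $k$ be large and $h=\lceil(\tau+2)k\rceil$. We use the construction above, and write $\operatorname{Avg}$ for the upper Ces\`aro limit over the choice of slot $0$.

Let $Y$ be the number of packets generated in $[1,h]$ and not delivered by slot $h+k$. Let $J$ be the number generated after slot $h$ and delivered by slot $h+k$. If $d^\pi(t)$ counts the new deliveries up to slot $t$, then
\begin{equation}\label{eq:count}
Y=a(h)-d^\pi(h+k)+J .
\end{equation}
A packet generated in slot $h-x$ is counted in $Y$ exactly when its system time exceeds $k+x+1$. With $c_0=pC_F/(e^\theta-1)$, Lemma \ref{lem:fcfs} gives
\begin{equation}\label{eq:upper}
\operatorname{Avg}\E[Y]\le p\sum\nolimits_{x=0}^{h-1}P_T(k+x+1)\le(K_\pi+o(1))\,c_0e^{-\theta k}.
\end{equation}

\emph{Step 1: comparison with a reference server.} Define $D_0=0$ and
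\[
D_i=\max\big\{D_{i-1},\min\{A_i-1,h\}\big\}+B_i,\qquad d(t)=|\{i\ge1:D_i\le t\}| .
\]
This server runs FCFS on the packets generated in $[1,h]$ and never idles after slot $h$. By \eqref{eq:rec}, $d^\pi(t)\le d(t)$. Put
\[
\hat Y=\big|\{1\le i\le a(h):D_i+B_{i+1}+\dots+B_{i+N}>h+k\}\big| .
\]
Every $i$ counted here satisfies $d(h+k)<i+N$. Thus $\hat Y\le(a(h)-d(h+k)+N)^+$. By \eqref{eq:count}, $Y\ge\hat Y$ whenever $J\ge N$. Since $\hat Y\le h$,
\begin{equation}\label{eq:YY}
\E[Y]\ge\E[\hat Y]-h\Pr\{\hat Y>0,\ J<N\}.
\end{equation}

The law of $\hat Y$ depends neither on the policy nor on the choice of slot $0$. We have
\[
\E[\hat Y]=p\sum\nolimits_{x=0}^{h-1}\Pr\{V(h-x-1)+S'_{N+1}>k+x+1\}.
\]
Fix $x$ and put $y=k+x+1$. Replacing $V(h-x-1)$ by $V$ changes the corresponding probability by at most
\[
\sum\nolimits_{\ell\ge h-x}\Pr\{S_{a(\ell)+N+1}>\ell+y\}.
\]
For large $k$, these values of $\ell$ violate the first condition of \eqref{eq:typ} for $(\ell,y)$. The sum is therefore $o(e^{-\theta k})$ by Lemma \ref{lem:path}. Lemma \ref{lem:fcfs} and Fatou's lemma now yield
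\begin{equation}\label{eq:lower}
\E[\hat Y]\ge(M^N-o(1))\,c_0e^{-\theta k}.
\end{equation}
For $N=0$, the result follows from \eqref{eq:upper}--\eqref{eq:lower}. For $N\ge1$, it remains to prove
\begin{equation}\label{eq:goal}
h\operatorname{Avg}\Pr\{\hat Y>0,\ J<N\}=o(e^{-\theta k}).
\end{equation}

\emph{Step 2: too few overtakings force a large AoI.} Choose $\alpha$ with $\alpha_{N-1}<\alpha<E_\pi$. Let $0=s_0<\dots<s_N=1$ be the points of Lemma \ref{lem:part} for $\alpha_{N-1}$, and put $v_j=h+\lfloor s_jk\rfloor$. If $J<N$, then for some $1\le j\le N$ no packet generated in $(v_{j-1},v_j]$ is delivered by slot $v_j$. Hence one of the events
\[
H_j=\{\Delta(v_j)>v_j-v_{j-1}\}
\]
occurs. By the definition of $E_\pi$,
\begin{equation}\label{eq:Hj}
\operatorname{Avg}\Pr\{H_j\}\le e^{-\alpha(s_j-s_{j-1})k+o(k)}.
\end{equation}

\emph{Step 3: the rest of the delay is independent of $H_j$.} Let $h-\ell$ be the last slot in $[0,h]$ at whose end the reference server has finished all new packets generated so far. It works without pause afterwards. If $\hat Y>0$, then $d(h+k)<a(h)+N$, so the sequences that follow slot $h-\ell$ satisfy $r(\ell+k)<a(\ell)+N$. By Lemma \ref{lem:path}, we may assume that they are typical, at a cost of $e^{-\theta k-\sqrt k}$ in probability.

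Fix $j$ and put $\iota=d(v_j)+1$. On a typical path, the reference server makes at most $n_j$ deliveries in $(v_j,h+k]$, where $n_j=(1-s_j)k/m+O(k^{4/5})$ is a deterministic integer. Also $\min\{D_\iota,h+k\}\le v_j+O(k^{4/5})$. Therefore
\begin{equation}\label{eq:slow}
B_{\iota+1}+\dots+B_{\iota+n_j}\ge(1-s_j)k-O(k^{4/5}).
\end{equation}

Consider the filtration whose $i$th member is generated by the arrivals, the seed, the service of the older packets and $B_1,\dots,B_i$. The index $\iota$ is a stopping time for it. Since $D_\iota^\pi\ge D_\iota>v_j$, the policy has used no entry after $B_\iota$ by slot $v_j$. Thus $H_j$ is determined at this stopping time, and is independent of the event \eqref{eq:slow}. By Markov's inequality, that event has probability at most
\[
M^{n_j}e^{-\theta(1-s_j)k+o(k)}=e^{-\theta(1-\sigma)(1-s_j)k+o(k)}=e^{-(\theta-I(s_j))k+o(k)}.
\]
Combining this with \eqref{eq:Hj}, we obtain
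\[
\operatorname{Avg}\Pr\{\hat Y>0,\ J<N\}\le e^{-\theta k-\sqrt k}+\sum\nolimits_{j=1}^Ne^{-[\theta+\alpha(s_j-s_{j-1})-I(s_j)]k+o(k)} .
\]
Each difference $\alpha(s_j-s_{j-1})-I(s_j)$ is positive, because $\alpha>\alpha_{N-1}$. This proves \eqref{eq:goal}.
\end{proof}

\section{Achieving the Tradeoff: Lossless Ber/G/1 and Ber/Geo/1 Queues}

\subsection{The policy and its AoI}

Number the slots of each busy period by $x=1,2,\dots$, and call $x$ the \emph{local time}. A busy period ends as soon as the system is empty at the end of a slot. Let $a(x)$ and $r(x)$ count its arrivals and deliveries. A slot in which a service starts is a \emph{review slot} if it is the first such slot in one of the blocks $[j^2,(j+1)^2)$, $j\ge1$.

\begin{Definition}
For $\beta>0$, the policy $\Pi_\beta$ is work-conserving and non-preemptive, and never discards. A service that does not start in a review slot goes to the oldest waiting packet.

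In a review slot $x$, let $\hat w$ be the largest maximizer of $Z(w)=La(w)-\theta w$ over $0\le w\le x$, and put
\[
\Lambda=Z(\hat w)+\theta x-Lr(x-1).
\]
Let $\Delta^-$ be the AoI at the end of the previous slot. The packet is chosen as follows.
\begin{itemize}
\item[(R1)] If $\Delta^-\ge\Lambda/\beta+2x^{5/6}$, serve the newest waiting packet.
\item[(R2)] Otherwise, serve the newest waiting packet generated no later than local time $\hat w-x^{5/6}$. If there is none, serve the oldest.
\end{itemize}
\end{Definition}

The statistic $\Lambda$ measures how unlikely the current busy period is, so (R1) refreshes the receiver only when the exponent $\beta$ requires it. The slot $\hat w$ estimates the end of the burst of arrivals, which is where the worst delayed packets lie. Rule (R2) keeps the receiver informed up to a point just before these packets, without overtaking them.

We index the service times in the order of their use. The busy periods, the delivery slots and the unfinished work are then the same as under FCFS. In particular, every packet is delivered.

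\begin{Theorem}\label{thm:aoi}
For every $\zeta<\min\{\beta,\eta,\lambda+\theta\}$ there is a $k_0$ such that, under $\Pi_\beta$,
\[
\Pr\{\Delta(t)>k\}\le P_*(k)+e^{-\zeta k}\qquad(t\ge k\ge k_0).
\]
In particular, $E_{\Pi_\beta}\ge\min\{\beta,\alpha^*\}$.
\end{Theorem}

The proof is postponed to Appendix C.

\subsection{System time tail of the policy}

\begin{Theorem}\label{thm:delay}
If $\beta\le\alpha_N$, then $K_{\Pi_\beta}\le M^N$.
\end{Theorem}

\begin{proof}
Tag the packet generated in a given slot, and let $\ell$ be the local time of that slot. Suppose that its system time exceeds $k+1$, so that it is still present at the end of local slot $\ell+k$. Let $J$ be the number of fresher packets delivered by then. Counting deliveries gives
\begin{equation}\label{eq:late}
r(\ell+k)<a(\ell)+J .
\end{equation}
A fresher packet can overtake only in a review slot. At most $\sqrt k+2$ blocks meet $(\ell,\ell+k]$, so $J\le2\sqrt k$ for large $k$. By Lemma \ref{lem:path}, the path is typical outside an event of probability $e^{-\theta k-\sqrt k}$. We claim that on a typical path $J\le N$ for large $k$.

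We first record three consequences of \eqref{eq:typ}.
\begin{itemize}
\item[(a)] For a suitable constant $C$, every interval of $Ck^{4/5}$ slots in $[1,\ell+k]$ contains an arrival. It also contains a review slot together with the end of its service, since blocks have length $O(\sqrt k)$.
\item[(b)] In each review slot $x\le\ell+k$ we have $\hat w=\min\{x,\ell\}+O(k^{4/5})$. Indeed, $Z$ is within $Lk^{4/5}$ of $L\bar a(w)-\theta w$. By \eqref{eq:drift}, this function has a fixed positive slope before $\ell$ and a fixed negative slope after $\ell$.
\item[(c)] In each review slot $x=\ell+sk$ with $0<s\le1$, the identity $\tilde p-1/m=1/(\tau m)$ gives
\[
\Lambda\ge\theta sk+L\big(a(\ell)-r(x-1)\big)=kI(s)+O(k^{4/5}).
\]
\end{itemize}

By (b), the cutoff in (R2) is below $\ell$ in every review slot of $(\ell,\ell+k]$, since $\ell^{5/6}$ dominates $k^{4/5}$. Hence only (R1) can overtake the tagged packet.

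By (a), some review slot $x\ge\ell-O(k^{4/5})$ has its service completed by slot $\ell$. By (b), its cutoff is at least $\ell-\ell^{5/6}-O(k^{4/5})$. By (a) again, some packet was generated within $O(k^{4/5})$ slots before that cutoff. Either this packet has already been delivered, or both rules choose one that is at least as fresh. In local time, therefore,
\begin{equation}\label{eq:g0}
g(\ell)\ge\ell-\ell^{5/6}-O(k^{4/5}).
\end{equation}

Let $x_1<x_2<\dots$ be the slots of $(\ell,\ell+k]$ in which (R1) is applied. Put $x_0=\ell$ and $t_i=(x_i-\ell)/k$. By (a), the service started in $x_i$ leaves $g\ge x_i-O(k^{4/5})$. Together with \eqref{eq:g0}, this shows that in slot $x_i$
\[
\Delta^-\le x_i-x_{i-1}+\ell^{5/6}+O(k^{4/5}).
\]
On the other hand, the condition of (R1) and (c) give
\[
\Delta^-\ge kI(t_i)/\beta+2\ell^{5/6}-O(k^{4/5}).
\]
For large $k$, we conclude that $\alpha_N(t_i-t_{i-1})\ge\beta(t_i-t_{i-1})>I(t_i)$. By Lemma \ref{lem:part}, there are at most $N$ such slots. This proves the claim.

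If $J\le N$, then \eqref{eq:late} gives $S_{a(\ell)+N}>\ell+k$. The FCFS system time of the tagged packet is $S_{a(\ell)}-\ell+1$. It is stochastically at most $T^F$ and is independent of the next $N$ service times. Thus, uniformly in the generation slot $u$,
\[
\Pr\{T_u>k+1\mid\text{arrival in slot }u\}\le\Pr\{T^F+S_N'>k+1\}+p^{-1}e^{-\theta k-\sqrt k}.
\]
Lemma \ref{lem:fcfs} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:ideal} gives $E_\pi\le\alpha^*$. Theorem \ref{thm:conv} gives $K_\pi\ge M^{N(\alpha)}$ whenever $E_\pi\ge\alpha$. By Theorems \ref{thm:aoi} and \ref{thm:delay}, the policy $\Pi_\alpha$ attains this bound.
\end{proof}

Let $N^\circ$ be the least $N$ with $\alpha_N>\alpha^*$. It equals $N(\alpha^*)$ unless $\alpha^*$ is one of the numbers $\alpha_N$.

\begin{Corollary}\label{cor}
With $\beta=\alpha_{N^\circ}$, the lossless policy $\Pi_\beta$ has the optimal AoI exponent $\alpha^*$, and its delay ratio is at most $M^{N^\circ}\le e^{\alpha^*m}$. If $\lambda<\eta$, it also satisfies $P_\Delta(k)/P_*(k)\to1$ as $k\to\infty$.
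\end{Corollary}

\begin{proof}
By \eqref{eq:sandwich}, $N^\circ\theta\sigma\le\alpha^*$. Hence $N^\circ L=N^\circ\theta\sigma m\le\alpha^*m$. If $\lambda<\eta$, we can take $\zeta>\lambda$ in Theorem \ref{thm:aoi}. The last statement then follows from $P_*(k)\ge e^{-\lambda k}$ and Lemma \ref{lem:ideal}.
\end{proof}

\subsection{Explicit expressions: status updating system with Ber/Geo/1 queue}

Let $B$ be geometric with parameter $\gamma$, where $p<\gamma<1$. Substitution in \eqref{eq:theta} and \eqref{eq:const} gives
\[
e^\theta=\frac{1-p}{1-\gamma},\qquad M=\frac{\gamma(1-p)}{p(1-\gamma)},\qquad m=\frac1p,\qquad \alpha^*=\lambda<\eta .
\]
The bound of Lemma \ref{lem:ideal} becomes
\[
P_*(k)=\frac{\gamma(1-p)^{k+1}-p(1-\gamma)^{k+1}}{\gamma-p}.
\]
This is the AoI tail of preemptive LCFS, so it is the minimum over all policies at every threshold.

\begin{Theorem}\label{thm:geo}
Consider the Ber/Geo/1 queue with $p<\gamma<1$, with preemption allowed.
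\begin{itemize}
\item[(i)] For every $\varepsilon>0$, some policy delivers every packet and satisfies
\[
P_\Delta(k)\le(1+\varepsilon)P_*(k)\quad\text{for all }k\ge1,\qquad K_\pi\le M^{N^\circ}\le(1-p)^{-1/p}.
\]
\item[(ii)] Every policy with $E_\pi=\lambda$ has $K_\pi\ge M^{N(\lambda)}\ge M^{\lambda/\theta-1}$. The last quantity tends to $(1-p)^{-1/p}$ as $\gamma\downarrow p$.
\end{itemize}
\end{Theorem}

\begin{proof}
Part (ii) follows from Theorem \ref{thm:conv} and \eqref{eq:sandwich}, since $M\to1$ and $L/\theta\to1/p$ as $\gamma\downarrow p$.

For (i), take $\beta=\alpha_{N^\circ}$ and an integer $n_0$. A service now means a run of busy slots that ends with one delivery. Call it \emph{early} if it starts at a local time at most $n_0$. Modify $\Pi_\beta$ so that each slot of an early service goes to the newest packet present. Preempted packets stay in the buffer.

The proof of Theorem \ref{thm:delay} still applies. Early services add at most $n_0$ to $J$, so $J\le2\sqrt k$ for large $k$. On a typical path they end by local time $O(k^{4/5})$, and do not affect the claim. Hence $K_\pi\le M^{N^\circ}\le e^{\lambda/p}$ by Corollary \ref{cor}.

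The proof in Appendix C also applies if we count the starts of early services as review slots. An early service delivers a packet at least as fresh as the one (R1) would choose, so it cannot occur in Case 3 there. None of the estimates involves $n_0$. Taking $\zeta>\lambda$, we obtain a $k_0$, independent of $n_0$, such that $P_\Delta(k)\le(1+\varepsilon)P_*(k)$ for $k\ge k_0$.

Now let $k<k_0$, and suppose that no slot of $(t-k,t]$ has local time above $n_0$. Then the first delivery after the first arrival in this window is of a packet generated in the window. By memorylessness and \eqref{eq:busy} below,
\[
\Pr\{\Delta(t)>k\}\le P_*(k)+k_0Ce^{-cn_0}.
\]
It suffices to choose $n_0$ so that the last term is at most $\varepsilon e^{-\lambda k_0}$.
\end{proof}

\begin{Remark}
Summing over $k$ in (i) shows that the average AoI is within a factor $1+\varepsilon$ of its minimum. The same holds for every nonnegative, nondecreasing penalty of the AoI. The delay guarantee, here and in Theorem \ref{thm:main}, is asymptotic in the threshold for a fixed system and policy. We do not bound the threshold from which it takes effect.
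\end{Remark}

\section{Numerical Results}

The values in this section are evaluations of the closed forms above for the Ber/Geo/1 queue. For $p=0.48$ and $\gamma=0.6$, the staircase has three steps:
\[
\min\{K_\pi:E_\pi\ge\alpha\}\approx
\begin{cases}
1 & (0<\alpha\le0.262)\\
1.625 & (0.262<\alpha\le0.510)\\
2.641 & (0.510<\alpha\le0.654).
\end{cases}
\]

Table \ref{tab} gives the cost of the optimal AoI exponent at several loads. By Theorem \ref{thm:conv}, the AoI exponent of FCFS is at most $\theta$. Under preemptive LCFS the system time is a busy period, whose exponent is $-2\log\big(\sqrt{p\gamma}+\sqrt{(1-p)(1-\gamma)}\big)$. At load $0.99$, FCFS loses a factor of about $60$ in the AoI exponent, and LCFS loses a factor of about $400$ in the delay exponent. Our policy loses neither exponent, and its delay ratio is $4.47$.

\begin{table}[!h]
\centering
\caption{Cost of the optimal AoI exponent in the Ber/Geo/1 queue}\label{tab}
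\begin{tabular}{cc|ccc|ccc}
\hline
$p$ & $\gamma$ & $\lambda$ & $\theta$ & LCFS delay exponent & $N(\lambda)$ & $M^{N(\lambda)}$ & $(1-p)^{-1/p}$\\
\hline
$0.2$ & $1/3$ & $0.223$ & $0.182$ & $0.023$ & $1$ & $2.00$ & $3.05$\\
$0.48$ & $0.6$ & $0.654$ & $0.262$ & $0.015$ & $2$ & $2.64$ & $3.91$\\
$0.54$ & $0.6$ & $0.777$ & $0.140$ & $0.0037$ & $5$ & $3.41$ & $4.21$\\
$0.594$ & $0.6$ & $0.901$ & $0.0149$ & $0.000037$ & $60$ & $4.47$ & $4.56$\\
\hline
\end{tabular}
\end{table}

The first row is an example from \cite{zhang}. By the formulas there, the Ber/Geo/1/2* queue has AoI violation probability asymptotic to $2(4/5)^k$ and discards $2/17$ of the packets. Corollary \ref{cor} gives the same asymptotic violation probability with no loss, and a delay tail asymptotically at most twice that of FCFS.

\section{Conclusion}

We have determined the tradeoff between the AoI exponent and the delay ratio in Ber/G/1 systems under Cram\'er's condition, for policies that do not know service times and preempt only geometric service. The tradeoff counts how many times a badly delayed packet must be overtaken. This number is finite, so discarding is not needed for the optimal AoI exponent, and neither is a worse delay exponent.

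Three questions remain open. The first is the tradeoff when service times are known in advance, in which case FCFS no longer has the best tail constant. The second is the effect of preemption for non-geometric service. The third is to obtain delay guarantees that hold at every threshold, uniformly in the load.

\appendices

\section{Proof of Lemma \ref{lem:fcfs}}

By \eqref{eq:theta}, $\exp(\theta(S_{a(\ell)}-\ell))$ is a martingale with mean one. The maximal inequality gives $\Pr\{V\ge y\}\le e^{-\theta y}$.

Let $A(z)=1-p+p\E[z^B]$. Lindley's recursion gives
\[
\E[z^V]=\frac{(1-p\E[B])(z-1)}{z-A(z)} .
\]
The left side is analytic for $|z|<e^\theta$, and the right side is meromorphic for $|z|<e^\eta$. Suppose that $|z|=e^\theta$ and $A(z)=z$. Then $|A(z)|=A(|z|)$. Since $A$ has nonnegative coefficients and $A(0)>0$, this forces $A(z)=A(|z|)$, so $z=e^\theta$. This zero is simple, because $A'(e^\theta)=\tilde pm>1$.

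Hence $e^\theta$ is the only dominant singularity, and $\Pr\{V>k\}\sim c_Ve^{-\theta k}$ for some $c_V>0$. Conditioning on $S'_{N+1}$ and using dominated convergence, we get $\Pr\{V+S'_{N+1}>k\}\sim c_VM^{N+1}e^{-\theta k}$. The lemma follows with $C_F=c_VM$.

\section{Proof of Lemma \ref{lem:path}}

It suffices to take $j=\lfloor2\sqrt k\rfloor$. Fix $\ell$, and put
\[
n=\ell+k,\qquad \nu=a(\ell)+j,\qquad U=S_\nu-n .
\]
For large $k$ we have $\nu\le n$. The event $r(n)<\nu$ is the event $U>0$. On it, the values $r(w)$ for $w\le n$ depend only on $B_1,\dots,B_\nu$.

Define a law $Q$ under which all variables remain independent. The arrival probability is $\tilde p$ in the first $\ell$ slots and $p$ afterwards. The service times have the law $Q\{B=i\}=e^{\theta i}\Pr\{B=i\}/M$, whose mean is $m$. On the $\sigma$-field generated by the arrivals and $B_1,\dots,B_\nu$, the density of the original law with respect to $Q$ is
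\[
e^{\theta\ell}M^{-a(\ell)}\cdot M^\nu e^{-\theta S_\nu}=M^je^{-\theta k}e^{-\theta U}.
\]

Let $G$ be the event that $|a(w)-\bar a(w)|\le n^{7/9}$ for all $w\le n$ and $|S_i-im|\le n^{7/9}$ for all $i\le n+1$. Since $\theta<\eta$, the service times have exponential moments near zero under $Q$. Chernoff's bound gives a constant $c>0$ with $Q(G^c)\le4(n+1)e^{-cn^{5/9}}$.

On $G$, the inequalities $S_{r(w)}\le w<S_{r(w)+1}$ give $|r(w)-w/m|\le n^{7/9}+1$ for $w\le n$. Moreover,
\[
U=m\tilde p\ell-\ell-k+O(n^{7/9})=\ell/\tau-k+O(n^{7/9}).
\]
If also $0<U\le n^{7/9}$, then $\ell=\tau k+O(n^{7/9})$. This forces $n=O(k)$, and the path is typical for large $k$.

An atypical path with $U>0$ therefore lies in $G^c$ or has $U>n^{7/9}$. The sum in the lemma is at most
\[
M^{2\sqrt k}e^{-\theta k}\sum\nolimits_{n\ge k}\Big(4(n+1)e^{-cn^{5/9}}+e^{-\theta n^{7/9}}\Big).
\]
Since $5/9>1/2$, this is at most $e^{-\theta k-\sqrt k}$ for large $k$.

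\section{Proof of Theorem \ref{thm:aoi}}

We begin with two estimates. If a slot has local time $y$, the work that arrived in the last $y$ slots is at least $y$. Chernoff's bound and stability give constants $C,c>0$ such that, for every slot $t$,
\begin{equation}\label{eq:busy}
\Pr\{\text{slot $t$ has local time greater than }n\}\le\sum\nolimits_{y>n}\Pr\{S_{a(y)}\ge y\}\le Ce^{-cn}.
\end{equation}

Next, consider fresh arrival and service sequences. We have $\E[e^{Z(w)}]=1$ by \eqref{eq:theta}. A service can start at local time $x$ only if $S_{r(x-1)}=x-1$. With the service law $Q$ of Appendix B,
\[
\E\big[e^{\theta x}M^{-r(x-1)};\,S_{r(x-1)}=x-1\big]=e^\theta\sum\nolimits_{i\ge0}Q\{S_i=x-1\}\le e^\theta .
\]
The two sequences are independent. Markov's inequality and a union bound over $x\le n$ and $0\le w\le x$ give, for every slot $v$ and every $z$,
\begin{equation}\label{eq:Lam}
\Pr\{v\text{ is a review slot with local time at most }n\text{ and }\Lambda>z\}\le n(n+1)e^{\theta-z}.
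\end{equation}

Now put $u=t-k$, and let $u+X$ be the first arrival slot after $u$. Let $B^\circ$ be the duration of the first service that starts in or after that slot. It is distributed as $B$ and is independent of $X$. Suppose that $X>k$, or that the system is empty at the end of slot $u+X-1$. Then $\Delta(t)>k$ implies $X+B^\circ-1>k$. These cases contribute at most $P_*(k)$.

In the remaining case, the violation implies that the system is nonempty at the end of all slots $u,\dots,t$. These slots lie in one busy period, which starts in some slot $b\le u$. Let $n=\lceil k\log k\rceil$. By \eqref{eq:busy}, we may assume that $t-b+1\le n$, at a superexponentially small cost in probability.

Let $v$ be the last review slot of this busy period whose service ends by slot $t$. If there is none, put $v=b$; the first service then covers $[b,t]$. Otherwise, the next block begins at most $2\sqrt n+1$ slots after $v$, and the first service that starts from then on is not completed by slot $t$. In both cases, $[v,t]$ is covered by $2\sqrt n+1$ slots and at most two services that start in or after slot $v$.

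Thus the following event $F_v$ occurs: a service starts in slot $v$, and two of the next $n+1$ service times, counting this one, have sum at least $t-v-2\sqrt n$. Choose $\zeta'>0$ with $\zeta<\zeta'<\min\{\beta,\eta,\lambda+\theta\}$. For a fixed slot $v$, condition on all arrivals and on the service history before slot $v$. The conditional probability of $F_v$ is at most
\begin{equation}\label{eq:Fv}
(n+1)^2\varphi(\zeta')^2e^{-\zeta'(t-v-2\sqrt n)}=e^{-\zeta'(t-v)+o(k)}.
\end{equation}
There are three cases.

\emph{Case 1: $v\le u$.} The bound \eqref{eq:Fv} is already at most $e^{-\zeta'k+o(k)}$.

\emph{Case 2: $u<v<u+X$.} No packet arrives in $(u,v]$, and the server is busy in all slots of $(u,v)$. This implies $V(u)\ge v-u-1$. The work $V(u)$ is independent of later arrivals. By Lemma \ref{lem:fcfs}, the event has probability at most $e^\theta e^{-(\lambda+\theta)(v-u)}$.

\emph{Case 3: $v\ge u+X$.} The newest waiting packet in slot $v$ was generated after $u$, and the service started in slot $v$ ends by slot $t$. Since $\Delta(t)>k$, rule (R1) was not applied. As $\Delta^-\ge v-u$, we must have
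\[
\Lambda>\beta(v-u)-2\beta n^{5/6}.
\]
By \eqref{eq:Lam}, this event has probability at most $e^{-\beta(v-u)+o(k)}$.

The events bounded in Cases 2 and 3 are determined by the information on which \eqref{eq:Fv} is conditioned. We may therefore multiply their bounds by \eqref{eq:Fv}, and each product is at most $e^{-\zeta'k+o(k)}$. Summing over the at most $n$ values of $v$ gives a total below $e^{-\zeta k}$ for large $k$, uniformly in $t$.

Finally, $P_*(k)=O(e^{-sk})$ for every $s<\alpha^*$ by Markov's inequality. This gives the statement about the exponent.

\end{document}
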